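\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\KL{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Sharp rates of exploratory policy improvement]{Sharp rates of exploratory policy improvement and annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case number of iterations of exploratory policy improvement for finite-horizon diffusions with controlled drift. For small accuracy $\varepsilon$ and small temperature $\gamma$, it is asymptotic to
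$$\frac{2\log(1/\delta)}{\log\log(1/\delta)}+\log_2\log(1/\varepsilon),\qquad \delta=\max(\varepsilon,\gamma).$$
A single smooth, time-homogeneous, one-dimensional model attains both leading constants. For the unregularized problem, we show that annealing gives an error $n^{-(1/2+o(1))n}$ after $n$ iterations, and that no temperature schedule does better in the worst case.
\end{abstract}
\maketitle

\section{Introduction}

Reinforcement learning (RL) for diffusion processes is commonly formulated through the exploratory control problem of Wang, Zariphopoulou and Zhou \cite{WZZ}. The agent randomizes its actions and is rewarded for their entropy, with a weight $\gamma$ called the temperature. The basic algorithm for this problem is \emph{exploratory policy improvement}, which evaluates the current policy and replaces it by the Gibbs measure of its $q$-function. The $q$-learning of Jia and Zhou \cite{JZ} is a data-driven version of this iteration.

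Tang and Zhou \cite[Theorem 3.2]{TZ} proved that, when only the drift is controlled, the successive values $J^n$ satisfy
\begin{equation}\label{eq:TZ}
|J^*(t,x)-J^n(t,x)|^2\le C\eta^n e^{\theta(\gamma)(T-t)}.
\end{equation}
Here $\eta\in(0,1)$, and $\theta(\gamma)$ grows exponentially in $1/\gamma$. The bound thus becomes informative only after exponentially many iterations in $1/\gamma$. Yet $\gamma$ must be small if the exploratory problem is to approximate the original one. Tang and Zhou ask whether their rates are optimal, and suggest studying \emph{exploratory annealing}, in which $\gamma$ decreases along the iteration. Faster upper bounds are known, notably the doubly exponential rate of Ma, Wang and Zhang \cite{MWZ} at a fixed temperature. We know of no matching lower bound, with or without annealing.

This paper finds the optimal rate in both cases. We prove:
\begin{itemize}[itemsep=3pt]
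\item the exact first-order asymptotics of the worst-case number of iterations, jointly in the accuracy and the temperature (Theorem \ref{thm:main}). As $\gamma\to0$, about $2\log(1/\gamma)/\log\log(1/\gamma)$ iterations suffice for quadratic convergence to begin, and this many can be necessary;
\item the rate $n^{-(1/2+o(1))n}$ for annealing, measured in the original control problem (Theorem \ref{thm:annup}), and its optimality among all temperature schedules (Theorem \ref{thm:annlow}). The lower bound also covers policy mirror descent.
\end{itemize}

The upper bounds follow from two short inequalities for supersolutions. Most of the work is in the lower bounds. We construct a cost shaped like a staircase, on which a wrong action on one step induces a wrong action on the next step at the next iteration. Coupling by reflection shows that this effect cannot be cancelled by the errors on earlier steps.

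Section \ref{sc2} sets up the problem. Section \ref{sc3} treats a fixed temperature and Section \ref{sc4} treats annealing. Section \ref{sc5} lists open questions.

\section{Background}\label{sc2}

We use the following notation.
\begin{itemize}[itemsep=3pt]
\item The horizon $T\in(0,\infty)$ and the discount rate $\beta\ge0$ are fixed.
\item $x\vee y=\max(x,y)$ and $x^-=\max(-x,0)$.
\item For $u$ on $[0,T]\times\R^d$, $|u|_\infty$ is the sup-norm and $\|u\|_\lambda:=\sup_{t,x}e^{-\lambda(T-t)}|u(t,x)|$.
\item $\cW$ is the class of continuous functions on $[0,T]\times\R^d$ that lie in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$ and have a bounded continuous spatial gradient.
\item The action space $\cA$ is a compact set of positive volume in a Euclidean space, and $da$ is the Lebesgue measure normalized to have mass one.\footnote{At a given temperature, the normalization adds the same function of $t$ to all value functions. It changes neither the policies nor the errors $J^*-J^n$.}
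\item For densities $\pi,\pi'$ on $\cA$, $\KL(\pi\|\pi'):=\int\pi\log(\pi/\pi')\,da$ and $S(\pi):=\int\pi\log\pi\,da\ge0$.
\item $C$ denotes a positive constant that may vary between occurrences. It never depends on $n$, $\gamma$ or $\varepsilon$.
\end{itemize}

\subsection{Classical control problem}
The data are a drift $b(t,x,a)$, a $d\times d$ diffusion matrix $\sigma(t,x)$, a running reward $r(t,x,a)$ and a terminal reward $h(x)$. A policy is a Borel probability kernel $\pi(\cdot\,|\,t,x)$ on $\cA$. Ordinary feedback controls correspond to Dirac kernels. Write $b^\pi$ and $r^\pi$ for the averages of $b$ and $r$ under $\pi$. The state follows
\begin{equation}\label{eq:SDE}
dX_s=b^\pi(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x.
\end{equation}
Set
\begin{gather*}
\cL_0u:=\partial_tu+\tfrac12\tr(\sigma\sigma^T\nabla^2u)-\beta u,\qquad \cL^\pi u:=\cL_0u+b^\pi\cdot\nabla u,\\
\cU^\pi f(t,x):=\mathbb E\int_t^Te^{-\beta(s-t)}f(s,X_s)\,ds.
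\end{gather*}
The value of $\pi$ in the original problem and the optimal value are
$$J_0(t,x;\pi):=\cU^\pi r^\pi(t,x)+e^{-\beta(T-t)}\mathbb Eh(X_T),\qquad \mathring J:=\sup_\pi J_0(\cdot\,;\pi).$$

\subsection{Exploratory control problem}
Call a policy \emph{admissible} if it has a density and $S(\pi)$ is bounded in $(t,x)$. For $\gamma>0$, define
$$J_\gamma(\cdot\,;\pi):=J_0(\cdot\,;\pi)-\gamma\,\cU^\pi S(\pi),\qquad J^*_\gamma:=\sup_{\pi\text{ admissible}}J_\gamma(\cdot\,;\pi).$$
Then $J_\gamma^*\le\mathring J$, and $J_\gamma^*$ is nonincreasing in $\gamma$. Suppressing $(t,x)$, let
$$\cH_\gamma(p):=\gamma\log\int_\cA e^{(b\cdot p+r)/\gamma}da,\qquad \Gamma_\gamma(p):=e^{(b\cdot p+r-\cH_\gamma(p))/\gamma}.$$
For every density $\pi$ with $S(\pi)<\infty$, we have the Gibbs identity
\begin{equation}\label{eq:gibbs}
b^\pi\cdot p+r^\pi-\gamma S(\pi)=\cH_\gamma(p)-\gamma\KL(\pi\|\Gamma_\gamma(p)).
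\end{equation}
In particular, $\cH_\gamma$ is nonincreasing in $\gamma$. The exploratory Hamilton--Jacobi--Bellman equation \cite{WZZ,TZZ} is
\begin{equation}\label{eq:HJB}
\cL_0J^*_\gamma+\cH_\gamma(\nabla J^*_\gamma)=0,\qquad J^*_\gamma(T,\cdot)=h,
\end{equation}
and the optimal policy is $\pi^*_\gamma=\Gamma_\gamma(\nabla J_\gamma^*)$. We omit the subscript when $\gamma$ is fixed.

\subsection{The $q$-function and policy improvement}
The $q$-function \cite{JZ} of a policy with value $J$ is $q=\cL_0J+b\cdot\nabla J+r$. Its first term does not depend on the action. Starting from an admissible $\pi^1$, exploratory policy improvement sets
\begin{equation}\label{eq:PI}
J^n:=J_\gamma(\cdot\,;\pi^n),\qquad \pi^{n+1}:=\Gamma_\gamma(\nabla J^n)\propto e^{q^n/\gamma},
\end{equation}
where $q^n$ is the $q$-function of $\pi^n$.

\section{Complexity of exploratory policy improvement}\label{sc3}

In this section the temperature does not change along the iteration. We study
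$$e_n:=J^*-J^n,\qquad E_n:=|e_n|_\infty,\qquad N(\varepsilon,\gamma):=\min\{n\ge1:E_n\le\varepsilon\}.$$

We first recall what is known. Policy iteration is a form of Newton's method \cite{PB}. For entropy-regularized Markov decision processes, it converges linearly, and locally quadratically \cite{Cen}. For diffusions with controlled drift, \cite{KSS} proves an exponential rate without regularization. With regularization, convergence is proved in \cite{HWZ}, and exponential rates in \cite{TWZ,TZ}. The fastest of these fixed-temperature bounds is $E_n\le C_\gamma\eta_\gamma^{2^n}$ with $\eta_\gamma<1$, proved in \cite[Theorem 2.4]{MWZ} for $C^2$ data.

More recently, Jiao, Wu, Yang, Zhang and Zhou \cite{Jiao} analyzed inexact iterations through a recursion for the gradient error that keeps its dependence on time. Recursions of this Volterra type lead to factorial decay, so we claim no priority for the order $C^nn^{-n/2}$ as an upper bound. Miao \cite[Theorem 5.4]{Miao} proves convergence uniformly in the temperature for certain controlled diffusion coefficients, without a rate. Our contribution is the joint asymptotics in $(\varepsilon,\gamma)$ with a matching lower bound.

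The following conditions are weaker than those used for \eqref{eq:TZ}.

\begin{assumption}\label{assump}
$~$
\begin{enumerate}
\item[(i)] $b$ and $r$ are bounded and Borel.
\item[(ii)] $\sigma$ is bounded, uniformly continuous and Lipschitz in $x$, and has a bounded inverse.
\item[(iii)] $h\in C^2(\R^d)$ has bounded first and second derivatives.
\item[(iv)] $\pi^1$ is admissible and does not depend on $\gamma$.
\end{enumerate}
\end{assumption}

Let $L>0$ be such that
$$|\sigma^{-1}(t,x)(b(t,x,a)-b(t,x,a'))|\le L\quad\text{for all }t,x,a,a'.$$
For $\delta,\varepsilon,\gamma\in(0,1]$, put
$$\ell(\delta):=e+\log\frac1\delta,\qquad F(\delta):=\frac{2\ell(\delta)}{\log\ell(\delta)},\qquad N_*(\varepsilon,\gamma):=F(\varepsilon\vee\gamma)+\log_2\ell(\varepsilon).$$
By a \emph{smooth scalar model} we mean one with $d=1$, $\cA=[0,1]$, constant $\sigma>0$, $h=0$ and uniform $\pi^1$, in which $b$ and $r$ are bounded, continuous, independent of $t$, and have bounded $x$-derivatives of every order. Such models also satisfy the assumptions of \eqref{eq:TZ}.

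\begin{theorem}\label{thm:main}
$~$
\begin{enumerate}[itemsep=3pt]
\item[(i)] Under Assumption \ref{assump}, for all $\gamma>0$, $m\ge1$ and $j\ge0$,
\begin{equation}\label{eq:upper}
E_{m+j+1}\le\frac{8\gamma}{L^2}\left[\frac{L^2E_1}{8\gamma}\left(\frac{eL^2T}{m}\right)^{m/2}\right]^{2^j}.
\end{equation}
Moreover, $N(\varepsilon,\gamma)\le(1+o(1))N_*(\varepsilon,\gamma)$ as $\varepsilon\to0$, uniformly in $\gamma\in(0,1]$.
\item[(ii)] For every $T$ and $\beta$, there is a smooth scalar model such that
\begin{equation}\label{eq:sharp}
\lim_{\varepsilon\to0}\ \sup_{0<\gamma\le1}\left|\frac{N(\varepsilon,\gamma)}{N_*(\varepsilon,\gamma)}-1\right|=0
\qquad\text{and}\qquad
\sup_{0<\gamma\le1}E_n=n^{-(1/2+o(1))n}.
\end{equation}
Both statements remain true if $E_n$ is replaced throughout by $e_n(0,0)$.
\item[(iii)] Given $L,T,\beta$ and any sufficiently large $n$, there is a smooth scalar model with constant $L$ such that, for all sufficiently small $\gamma$,
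$$E_{n+1}\ge E_1\left(\frac{L^2T}{15000\,n}\right)^{n/2}>0.$$
\end{enumerate}
\end{theorem}

Three comments are in order. First, taking $j=0$ in \eqref{eq:upper} gives
\begin{equation}\label{eq:fact}
E_{n+1}\le E_1\,(eL^2T/n)^{n/2}.
\end{equation}
The factor multiplying $E_1$ involves neither the temperature, nor the dimension, nor any derivative of the data. We will see that $E_1$ is bounded for $\gamma\le1$, so the total regret $\sum_nE_n$ is also bounded uniformly in $\gamma\le1$. By (iii), the dependence on $L$, $T$ and $n$ in \eqref{eq:fact} is optimal up to the value of the numerical constant.

Second, the two terms of $N_*$ correspond to two phases. The error decays factorially until it is of order $\gamma$, and is then squared at each step. The model in (ii) depends on neither $\varepsilon$ nor $\gamma$, and needs the full length of both phases.

Third, (ii) shows that no bound $E_n\le C\eta^{2^n}$ can hold with $C$ and $\eta<1$ independent of $\gamma$, even for smooth data.\footnote{Remark 2.6 in the April 2025 arXiv version of \cite{MWZ} suggests such independence, for a different initialization. The argument there uses a bound on $\nabla_p^2\cH_\gamma$, which is $\gamma^{-1}$ times a covariance and in general is not bounded as $\gamma\to0$.}

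\subsection{Auxiliary results}
The first lemma is standard. It combines strong solvability with bounded drift \cite{Ver}, the $W^{1,2}_p$ theory of parabolic equations \cite[Chapter IV]{LSU}, and It\^o's formula with generalized derivatives \cite[Section 2.10]{Kry}.

\begin{lemma}\label{lem:lin}
Let Assumption \ref{assump} hold, let $\pi$ be a policy, and let $f$ be bounded and Borel. Then \eqref{eq:SDE} has a unique strong solution, and $u=\cU^\pi f$ is the unique bounded solution in $\cW$ of $-\cL^\pi u=f$ a.e., $u(T,\cdot)=0$. It satisfies $|\nabla u(t,x)|\le C\sqrt{T-t}\,|f|_\infty$. It\^o's formula holds for functions in $\cW$. In particular, if $v\in\cW$ is bounded, $v(T,\cdot)\ge0$ and $-\cL^\pi v\ge f$ a.e., then $v\ge\cU^\pi f$.
\end{lemma}

For admissible $\pi$, the lemma gives
\begin{equation}\label{eq:Jrep}
J_\gamma(\cdot\,;\pi)=h+\cU^\pi\big(\cL^\pi h+r^\pi-\gamma S(\pi)\big)\in\cW.
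\end{equation}
Hence each Gibbs policy in \eqref{eq:PI} has a bounded log-density, and the iteration is well defined. The function $\cH_\gamma$ is globally Lipschitz in $p$ and bounded at $p=0$. Picard iteration on short time intervals therefore gives a solution of \eqref{eq:HJB} in $\cW$ that differs from $h$ by a bounded function. By \eqref{eq:gibbs} and Lemma \ref{lem:lin}, this solution is $J_\gamma^*$, and
\begin{equation}\label{eq:gap}
J^*_\gamma-J_\gamma(\cdot\,;\pi)=\gamma\,\cU^\pi\KL(\pi\|\pi_\gamma^*).
\end{equation}
This identity is known; see \cite{SSZ} and \cite[Corollary 3.1]{Jiao}. Finally, \eqref{eq:Jrep} gives $h-C\le J^1\le J^*\le h+C$ for $\gamma\le1$. Thus $D:=\sup_{0<\gamma\le1}E_1<\infty$.

The next lemma controls the gradient of a supersolution by its size. The second inequality is the classical energy estimate for bounded supermartingales. Exponential weights in time are also used in \cite{KSS,TZ}.

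\begin{lemma}\label{lem:super}
Let $u\in\cW$ be bounded, with $u\ge0$ and $-\cL^\pi u\ge0$ a.e. Put $z:=|\sigma^T\nabla u|$. Then for every $\lambda>0$,
$$\|\cU^\pi z\|_\lambda\le\frac{\|u\|_\lambda}{\sqrt{2\lambda}}\qquad\text{and}\qquad|\cU^\pi(z^2)|_\infty\le|u|_\infty^2.$$
\end{lemma}

\begin{proof}
Adding a positive constant preserves the hypotheses. By letting that constant tend to zero, we may assume $\inf u>0$. For smooth $\Psi(t,y)$, the chain rule gives
$$-\cL^\pi[\Psi(t,u)]=-\Psi_t+\Psi_y\,(-\cL^\pi u)+\beta(\Psi-u\Psi_y)-\tfrac12\Psi_{yy}z^2.$$
Take $M(t)=\|u\|_\lambda e^{\lambda(T-t)}$ and $\Psi=y(1+\log(M(t)/y))$. For $0<y\le M(t)$, we have
$$0\le\Psi\le M(t),\quad\Psi_t=-\lambda y,\quad\Psi_y\ge0,\quad\Psi-y\Psi_y=y,\quad\Psi_{yy}=-1/y.$$
Hence $-\cL^\pi[\Psi(t,u)]\ge\lambda u+z^2/(2u)\ge\sqrt{2\lambda}\,z$. Lemma \ref{lem:lin} gives $\sqrt{2\lambda}\,\cU^\pi z\le M(t)$.

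For the second inequality, take $\Psi=2|u|_\infty y-y^2$. Then $0\le\Psi(u)\le|u|_\infty^2$ and $-\cL^\pi[\Psi(u)]\ge z^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}
We allow the temperature to decrease in the one-step estimate, for use in Section \ref{sc4}.

\begin{lemma}\label{lem:step}
Let $\gamma\ge\gamma'>0$ and let $\pi$ be admissible. Set
$$J:=J_\gamma(\cdot\,;\pi),\quad\pi':=\Gamma_{\gamma'}(\nabla J),\quad u:=J^*_{\gamma'}-J,\quad u':=J^*_{\gamma'}-J_{\gamma'}(\cdot\,;\pi').$$
Then for every $\lambda>0$,
$$0\le u'\le u,\qquad\|u'\|_\lambda\le\frac L{\sqrt{2\lambda}}\|u\|_\lambda,\qquad|u'|_\infty\le\frac{L^2}{8\gamma'}|u|_\infty^2.$$
\end{lemma}

\begin{proof}
Let $g:=\gamma'\KL(\pi'\|\pi^*_{\gamma'})$, so that $u'=\cU^{\pi'}g$ by \eqref{eq:gap}. By \eqref{eq:gibbs} and \eqref{eq:HJB},
\begin{align*}
\cL^{\pi'}J^*_{\gamma'}+r^{\pi'}-\gamma'S(\pi')&=-g,\\
\cL^{\pi'}J+r^{\pi'}-\gamma'S(\pi')&=\cL_0J+\cH_{\gamma'}(\nabla J)\ge\cL^\pi J+r^\pi-\gamma S(\pi)=0.
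\end{align*}
Thus $-\cL^{\pi'}u\ge g\ge0$. Since $u(T,\cdot)=0$, Lemma \ref{lem:lin} gives $u\ge u'\ge0$.

Next, $\pi'\propto\pi^*_{\gamma'}e^\varphi$ with $\varphi=-b\cdot\nabla u/\gamma'$. The oscillation of $\varphi$ in $a$ is at most $Lz/\gamma'$, where $z=|\sigma^T\nabla u|$. Hence $\log(\pi'/\pi^*_{\gamma'})\le Lz/\gamma'$, and so $g\le Lz$.

Let $\Lambda(s):=\log\int e^{s\varphi}\pi^*_{\gamma'}da$. Its second derivative is a variance of $\varphi$, so $\Lambda''\le(Lz/\gamma')^2/4$. Therefore
$$g=\gamma'\big(\Lambda'(1)-\Lambda(1)\big)=\gamma'\int_0^1s\Lambda''(s)\,ds\le\frac{L^2z^2}{8\gamma'}.$$
Now apply Lemma \ref{lem:super} with the policy $\pi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Lemma \ref{lem:step} with $\gamma'=\gamma$ gives
$$E_{m+1}\le e^{\lambda T}\big(L^2/(2\lambda)\big)^{m/2}E_1.$$
The choice $\lambda=m/(2T)$ proves \eqref{eq:fact}. Applying the quadratic estimate $j$ times then proves \eqref{eq:upper}.

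Let $\delta=\varepsilon\vee\gamma$, and let $m(\delta)$ be the least $m\ge1$ such that
$$(D+1)(eL^2T/m)^{m/2}\le\delta\min(1,4/L^2).$$
Then $m(\delta)\sim F(\delta)$ as $\delta\to0$. If $\gamma\le\varepsilon$, then $N\le m(\delta)+1$. If $\gamma>\varepsilon$, then \eqref{eq:upper} gives $E_{m(\delta)+j+1}\le8L^{-2}2^{-2^j}$. In both cases,
$$N(\varepsilon,\gamma)\le m(\delta)+\log_2\ell(\varepsilon)+C.$$
For each $\theta>0$, there is $C_\theta$ with $m(\delta)\le(1+\theta)F(\delta)+C_\theta$ for all $\delta\in(0,1]$. Since $N_*\ge\log_2\ell(\varepsilon)\to\infty$ uniformly in $\gamma$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (ii) and (iii)}
In this subsection, $d=1$, $\sigma=1$ and $0\le b\le1$. Write $\cP^\pi f:=-\partial_x\cU^\pi f$.

\begin{lemma}\label{lem:1d}
There are $K\ge1$ and $0<w_*\le1/(12K)$, depending only on $T$ and $\beta$, such that the following hold for every policy $\pi$ and every bounded Borel $f$.
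\begin{enumerate}[itemsep=3pt]
\item[(i)] If $f$ vanishes outside $[0,T]\times I$, where $I$ is a possibly unbounded interval, then $|\cP^\pi f|_\infty\le K|f|_\infty\min(1,|I|)$.
\item[(ii)] If $f\ge0$ and $f=0$ on $\{x>y\}$, then $\cP^\pi f\ge0$ on $\{x\ge y\}$.
\item[(iii)] If $0<w\le w_*$, $\tau\le T$ and $Q=[0,\tau]\times[y,y+w]$, then
$$\cP^\pi1_Q\ge w/5\quad\text{on }[0,\tau-9w^2]\times[y+2w,y+3w].$$
\item[(iv)] The transition density of \eqref{eq:SDE} from $(t,x)$ to $(s,y)$ is at least
$$K^{-1}(s-t)^{-1/2}e^{-K(x-y)^2/(s-t)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (iv) is Aronson's Gaussian lower bound \cite{Aro}, applied to $\frac12\partial_{xx}+b^\pi\partial_x$ with $|b^\pi|\le1$.

(i) Let $\kappa(s,z):=z(2\pi s^3)^{-1/2}e^{-z^2/(2s)}$, which is minus the spatial derivative of the heat kernel. For a standard normal variable $Z$ and $z\neq0$,
\begin{equation}\label{eq:kernel}
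\int_\R|\kappa(s,y)|\,dy=\sqrt{\frac2{\pi s}},\qquad\int_0^\tau|\kappa(s,z)|\,ds=\mathbb P\big(|Z|\ge|z|/\sqrt\tau\big).
\end{equation}
By Duhamel's formula, the bounded function $p=\cP^\pi f$ satisfies
\begin{equation}\label{eq:duh}
p(t,x)=\int_0^{T-t}\!\!\int_\R e^{-\beta s}\kappa(s,x-z)\,(f-b^\pi p)(t+s,z)\,dz\,ds.
\end{equation}
By \eqref{eq:kernel}, the contribution of $f$ is at most $A:=|f|_\infty\min(2\sqrt T,|I|)$ in absolute value. Since $\int_0^\infty\sqrt{2/(\pi s)}\,e^{-8s}ds=1/2$, we get $\|p\|_8\le A+\frac12\|p\|_8$. Thus $|p|_\infty\le2e^{8T}A$.

(ii) We use coupling by reflection \cite{LR}. Let $y\le x<x'$. Let $X$ and $X'$ solve \eqref{eq:SDE} from $(t,x)$ and $(t,x')$, driven by $W$ and $-W$ respectively. Let $\zeta$ be the minimum of $T$ and their first meeting time.

The drift is nonnegative, so $X_s+X_s'\ge x+x'$. Before $\zeta$, we also have $X_s'>X_s$. Hence $X_s'>y$ and $f(s,X_s')=0$ for $s<\zeta$. For $u=\cU^\pi f$, we have $u(\zeta,X_\zeta)=u(\zeta,X'_\zeta)$, because either the processes have met or $\zeta=T$. It\^o's formula now gives
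$$u(t,x)-u(t,x')=\mathbb E\int_t^\zeta e^{-\beta(s-t)}f(s,X_s)\,ds\ge0.$$
So the $C^1$ function $u(t,\cdot)$ is nonincreasing on $[y,\infty)$.

(iii) Fix $(t,x)$ in the stated set. By (ii), it suffices to bound $p(t,x)$ from below when $f$ is the indicator of $[t,t+9w^2]\times[y,y+w]$. In this case $p$ vanishes after time $t+9w^2$. Let $M$ be the supremum of $|p|$ on $[t,t+9w^2]\times\R$. By \eqref{eq:kernel} and \eqref{eq:duh}, $M\le w+6wM$, so $M\le2w$.

For $z\in[y,y+w]$, we have $0<x-z\le3w$. Therefore
$$p(t,x)\ge e^{-9\beta w^2}\,\mathbb P(|Z|\ge1)\,w-12w^2.$$
Since $\mathbb P(|Z|\ge1)>0.3$, this is at least $w/5$ when $w_*$ is small.
\end{proof}

All our lower bounds use the following family of models.

\begin{example}[Staircase models]\label{ex:stair}
\em Let $w_*\ge w_1\ge w_2\ge\cdots>0$ with $\sum_kw_k=\infty$. Starting from $x_1=1$, $t_1=T$ and $c_1=1/2$, define
$$x_{k+1}=x_k+2w_k,\qquad t_{k+1}=t_k-9w_k^2,\qquad c_{k+1}=\frac{w_kc_k}{20}.$$
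Let $Q_k:=[0,t_k]\times[x_k,x_k+w_k]$, which is empty if $t_k<0$.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Let $c$ be the even function that equals $c_1$ on $[0,x_1]$ and satisfies
$$c(x)=c_k-(c_k-c_{k+1})\,\chi\Big(\frac{x-x_{k+1}}{w_k}\Big)\quad\text{for }x_k\le x\le x_{k+1}.$$
Then $c$ is smooth and positive, $c=c_k$ on $[x_k,x_k+w_k]$, and $c\le c_k$ on $[x_k,\infty)$.

A \emph{staircase model} has $\cA=[0,1]$, $\sigma=1$, $h=0$, uniform $\pi^1$, and
$$0\le b(x,a)\le1,\qquad\int_0^1b(x,a)\,da\ge\tfrac12\ \text{ for }x\ge x_1,\qquad r(x,a)=-c(x)b(x,a).$$
\end{example}

In such a model, $\Gamma_\gamma(p)\propto e^{\xi b(x,a)}$ with $\xi=(p-c(x))/\gamma$. The mean of $b$ under this density is nondecreasing in $\xi$. Hence
\begin{equation}\label{eq:tilt}
\pi(\cdot\,|\,t,x)\propto e^{\xi b(x,\cdot)},\quad\xi\ge0,\quad x\ge x_1\qquad\Longrightarrow\qquad b^\pi(t,x)\ge\tfrac12.
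\end{equation}
The next lemma is the main step. It says that a policy which pays for drift on $Q_{k-1}$ makes drift look profitable on $Q_k$.

\begin{lemma}\label{lem:prop}
In a staircase model, let $\pi$ be admissible, $\gamma\ge0$, $J=J_\gamma(\cdot\,;\pi)$ and $k\ge1$. Suppose that $\gamma S(\pi)\le4c_i$ on $\{x\ge x_i\}$ for $i=k,k+1$. Then:
\begin{enumerate}
\item[(i)] $\partial_xJ\ge-c_k$ on $\{x\ge x_k\}$;
\item[(ii)] if $k\ge2$ and $b^\pi\ge1/2$ on $Q_{k-1}$, then $\partial_xJ\ge c$ on $Q_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_xJ=\cP^\pi f$, where $f:=cb^\pi+\gamma S(\pi)\ge0$. Fix $(t,x)$ with $x\ge x_k$. Write $f=f_1+f_2$, with $f_1(s,z)=f(s,z)1_{\{z\le x\}}$.

The function $f_2$ vanishes to the left of $x_k$. It is at most $5c_k$ on $[x_k,x_{k+1}]$ and at most $5c_{k+1}$ beyond. By Lemma \ref{lem:1d} (i),
$$|\cP^\pi f_2|_\infty\le10Kw_kc_k+5Kc_{k+1}\le11Kw_kc_k\le c_k.$$
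By Lemma \ref{lem:1d} (ii), $\cP^\pi f_1(t,x)\ge0$. This proves (i).

For (ii), let $(t,x)\in Q_k$. The function $f_1-\frac12c_{k-1}1_{Q_{k-1}}$ is nonnegative and vanishes to the right of $x$. Lemma \ref{lem:1d} (ii) and (iii) give
$$\cP^\pi f_1(t,x)\ge\tfrac1{10}c_{k-1}w_{k-1}=2c_k.$$
Thus $\partial_xJ(t,x)\ge c_k=c(x)$.
\end{proof}

For the rest of this section we take $b(x,a)=a$ and $\gamma\le1$. Put
$$\widehat\gamma:=\gamma\log(1+9K^2/\gamma).$$
The map $\gamma\mapsto\widehat\gamma$ is increasing, and $\widehat\gamma>\gamma$.

\begin{lemma}\label{lem:slow}
In a staircase model with $b=a$, the following hold.
\begin{enumerate}
\item[(i)] The policies $\pi^n$ and $\pi^*$ are proportional to $e^{\xi a}$, with $|\xi(t,x)|\le9K^2/\gamma$.
\item[(ii)] $-T\widehat\gamma\le J^*\le0$.
\item[(iii)] If $\widehat\gamma\le c_{n+1}$, then $b^{\pi^n}\ge1/2$ on $Q_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
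The density $\nu_\xi\propto e^{\xi a}$ on $[0,1]$ satisfies
\begin{equation}\label{eq:dens}
\sup_a\nu_\xi(a)=\frac{|\xi|}{1-e^{-|\xi|}}\le1+|\xi|,
\end{equation}
so $S(\nu_\xi)\le\log(1+|\xi|)$.

(i) Let $P_n:=1+|\partial_xJ^n|_\infty$. The parameter of $\pi^{n+1}$ satisfies $|\xi|\le P_n/\gamma$. Since $\log(1+y)\le\sqrt y$, we get $\gamma S(\pi^{n+1})\le\sqrt{P_n}$. Lemma \ref{lem:1d} (i) then gives
$$P_1\le1+K,\qquad P_{n+1}\le1+K\big(1+\sqrt{P_n}\big)\le3K\sqrt{P_n}.$$
Hence $P_n\le9K^2$ for all $n$. In the same way, $P_*:=1+|\partial_xJ^*|_\infty$ satisfies $P_*\le3K\sqrt{P_*}$, so $P_*\le9K^2$.

(ii) Since $r\le0$ and $S\ge0$, we have $J^*\le0$. The policy $\Gamma_\gamma(0)$ has regularized running reward
$$\cH_\gamma(0)=\gamma\log\frac{1-e^{-c/\gamma}}{c/\gamma}\ge-\gamma\log(1+c/\gamma)\ge-\widehat\gamma.$$

(iii) By (i), $\gamma S(\pi^k)\le\widehat\gamma\le c_{n+1}$ for every $k$. Also $b^{\pi^1}=1/2$ everywhere. Suppose that $2\le k\le n$ and $b^{\pi^{k-1}}\ge1/2$ on $Q_{k-1}$. Lemma \ref{lem:prop} (ii) and \eqref{eq:tilt} give $b^{\pi^k}\ge1/2$ on $Q_k$. The claim follows by induction.
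\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
Multiplying $(b,\sigma^2,r,\gamma,\beta)$ by $L^2$ and dividing $T$ by $L^2$ is a time change that preserves all $E_n$. So it suffices to treat $L=1$.

Take $b=a$ and $w_k=w:=\sqrt{T/(36n)}$ for all $k$, with $n$ so large that $w\le w_*$. This is a smooth scalar model, with
$$t_{n+1}=\frac{3T}4,\qquad c_{n+1}=\frac12\left(\frac T{14400\,n}\right)^{n/2}.$$
For small $\gamma$, Lemma \ref{lem:slow} and Lemma \ref{lem:1d} (iv) give
$$e_{n+1}(0,x_{n+1})\ge\tfrac12c_{n+1}\,\cU^{\pi^{n+1}}1_{Q_{n+1}}(0,x_{n+1})-T\widehat\gamma\ge C^{-1}wc_{n+1}-T\widehat\gamma,$$
where $C$ depends only on $T$ and $\beta$. Moreover, $E_{n+1}\le E_1\le|J^1|_\infty\le T$. Since $w\,(15000/14400)^{n/2}\to\infty$, the result follows by taking $n$ large and then $\gamma$ small.
\end{proof}

To obtain one model that works for all $n$, we now fix
\begin{equation}\label{eq:widths}
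w_k:=\frac w{\sqrt k\,\log(k+2)},
\end{equation}
with $w>0$ so small that $w_1\le w_*$ and $9\sum_kw_k^2\le T/4$. Then
$$t_k\ge\frac{3T}4,\qquad x_k^2\le Ck,\qquad\log\frac1{c_k}=\frac k2\log k+O(k\log\log k).$$
In particular, $c_kw_k^{-i}$ is bounded in $k$ for each $i$, so all derivatives of $c$ are bounded. We also have $c(x)\le Ce^{-x^2}$.

Integrate the bound in Lemma \ref{lem:1d} (iv) over $[5T/8,3T/4]\times[x_n,x_n+w_n]\subset Q_n$. This gives a constant $C_0$ such that, for every policy $\pi$,
\begin{equation}\label{eq:box}
b^\pi\ge\tfrac12\text{ on }Q_n\quad\Longrightarrow\quad\cU^\pi(cb^\pi)\ge v_n:=c_{n+1}e^{-C_0n}\ \text{ on }[0,T/2]\times[-1,1].
\end{equation}
This implication holds in every staircase model with the widths \eqref{eq:widths}. Note that
\begin{equation}\label{eq:vn}
\log(1/v_n)=\tfrac n2\log n+O(n\log\log n).
\end{equation}
When $b=a$, Lemma \ref{lem:slow} and \eqref{eq:box} yield
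\begin{equation}\label{eq:phase1}
v_n\ge2(1+T)\widehat\gamma\quad\Longrightarrow\quad e_n\ge v_n/2\ \text{ on }[0,T/2]\times[-1,1].
\end{equation}
For $\delta\in(0,1]$, let $n(\delta)$ be the largest $n$ with $v_n\ge2(1+T)\widehat\delta$, and set $n(\delta)=1$ if there is none. By \eqref{eq:vn}, $n(\delta)\sim F(\delta)$ as $\delta\to0$.

It remains to show that convergence after step $n(\gamma)$ is no faster than quadratic.

\begin{lemma}\label{lem:quad}
For $b=a$ and the widths \eqref{eq:widths}, we have
$$e_{n(\gamma)+j}(0,0)\ge\exp\big(-C2^j\ell(\gamma)\big)\qquad\text{for all }\gamma\in(0,1]\text{ and }j\ge0.$$
\end{lemma}

\begin{proof}
Under $\pi^1$, the state is a Brownian motion with drift $1/2$. Since $c\le Ce^{-x^2}$ and $J^*\le0$,
\begin{equation}\label{eq:tail}
0\le e_n\le e_1\le-J^1\le Ce^{-x^2/C}.
\end{equation}
We follow the bounded quantities
$$\mu_n:=\int_{T/4}^T\int_\R(t-T/4)\,e_n(t,x)\,dx\,dt.$$

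\emph{Step 1: $\mu_{n(\gamma)}\ge\gamma/C$.} If $n(\gamma)\ge2$, this follows from \eqref{eq:phase1}. For the case $n(\gamma)=1$, note that $J^1$ does not depend on $\gamma$, while $J^*$ is nonincreasing in $\gamma$. So it suffices to show that $\mu_1>0$ at $\gamma=1$.

If not, $e_1$ vanishes for $t\ge T/4$. Then $\KL(\pi^1\|\pi^*)=-\cL^{\pi^1}e_1=0$ a.e.\ there, which means $\partial_xJ^*=c>0$. This is impossible, because $J^1\le J^*\le0$ and \eqref{eq:tail} give $J^*(t,x)\to0$ as $x\to\pm\infty$.

\emph{Step 2: a reverse recursion.} A density on the line that is bounded by $M$ has variance at least $1/(12M^2)$. By \eqref{eq:dens}, the variance of $\nu_\xi$ is therefore at least $\gamma^2/C$ for $|\xi|\le9K^2/\gamma$. Taylor's formula for $\xi\mapsto\log\int_0^1e^{\xi a}da$ gives
$$\KL(\nu_\xi\|\nu_{\xi'})\ge\gamma^2(\xi-\xi')^2/C$$
for $\xi,\xi'$ in this range.

The parameters of $\pi^*$ and $\pi^{n+1}$ lie in this range and differ by $\partial_xe_n/\gamma$. By \eqref{eq:gap},
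$$e_{n+1}\ge C^{-1}\gamma\,\cU^{\pi^{n+1}}\big(|\partial_xe_n|^2\big).$$
By Lemma \ref{lem:1d} (iv), the integral of the transition density over its starting point is bounded below. Fubini's theorem gives
\begin{equation}\label{eq:rev1}
\mu_{n+1}\ge\frac\gamma CG_n,\qquad G_n:=\int_{T/4}^T\int_\R(t-T/4)^2|\partial_xe_n|^2\,dx\,dt.
\end{equation}

For $R\ge1$ and $|x|\le R$, we have $e_n(t,x)\le e_n(t,R)+\sqrt{2R}\,|\partial_xe_n(t,\cdot)|_{L^2}$. Together with \eqref{eq:tail} and the Cauchy--Schwarz inequality in $t$, this yields
\begin{equation}\label{eq:rev2}
\mu_n\le Ce^{-R^2/C}+CR^{3/2}G_n^{1/2}.
\end{equation}
The first term also bounds the contribution of $\{|x|>R\}$ to $\mu_n$.

Suppose $\mu_n>0$. Put $A_n:=C_1+\log(1/(\gamma\mu_n))$, where the constant $C_1\ge0$ is large enough that $A_n\ge1$ for all $n$ and $\gamma$. Choose $R=R_n:=C\sqrt{A_n}$ so that the first term in \eqref{eq:rev2} is at most $\mu_n/2$. The constant in $R_n$ does not depend on $C_1$. Then \eqref{eq:rev1} and \eqref{eq:rev2} give
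$$\gamma\mu_{n+1}\ge C^{-1}(\gamma\mu_n)^2A_n^{-3/2}.$$
Thus $\mu_{n+1}>0$. After increasing $C_1$ to absorb $\log C$, we obtain
$$A_{n+1}\le2A_n+\tfrac32\log A_n.$$
In particular, $A_{n+i}\le4^iA_n$. It follows that
$$2^{-j}A_{n+j}\le A_n+\tfrac32\sum_{i\ge0}2^{-i-1}(i\log4+\log A_n)\le5A_n.$$
By Step 1, $A_{n(\gamma)+j}\le C2^j\ell(\gamma)$.

\emph{Step 3: the error at the origin.} Since $-\cL^{\pi^n}e_n\ge0$, we have $e_n(0,0)\ge e^{-\beta t}\,\mathbb Ee_n(t,X_t)$ for the process started at $(0,0)$ under $\pi^n$. Multiply by $t-T/4$, integrate over $[T/4,T]$, and use Lemma \ref{lem:1d} (iv) on $\{|x|\le R_n\}$. This region carries at least half of $\mu_n$, so
$$e_n(0,0)\ge C^{-1}e^{-CR_n^2}\mu_n\ge e^{-CA_n}.$$
Combining this with Step 2 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Take $b=a$ and the widths \eqref{eq:widths}. By \eqref{eq:phase1}, $\sup_{\gamma\le1}e_n(0,0)\ge v_n/2$. Together with \eqref{eq:vn} and \eqref{eq:fact}, this proves the second statement in \eqref{eq:sharp}, for both $E_n$ and $e_n(0,0)$.

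Let $N_0\le N$ be the first $n$ with $e_n(0,0)\le\varepsilon$, and let $\delta=\varepsilon\vee\gamma$. If $n(\delta)\ge2$, then \eqref{eq:phase1} gives $e_{n(\delta)}(0,0)\ge\widehat\delta>\varepsilon$. Since $e_n$ is nonincreasing in $n$, we have $N_0\ge n(\delta)$ in all cases.

If $\gamma>\varepsilon$, Lemma \ref{lem:quad} with $j=N_0-n(\gamma)$ gives $\ell(\varepsilon)\le C2^j\ell(\gamma)$. If $\gamma\le\varepsilon$, then $\delta=\varepsilon$. In either case,
$$N_0\ge n(\delta)-\log_2\ell(\delta)+\log_2\ell(\varepsilon)-C.$$
For each $\theta>0$, there is $C_\theta$ with $n(\delta)-\log_2\ell(\delta)\ge(1-\theta)F(\delta)-C_\theta$ for all $\delta\in(0,1]$. Hence $N_0\ge(1-o(1))N_*$ as $\varepsilon\to0$, uniformly in $\gamma$. Part (i) gives the matching upper bound.
\end{proof}

\section{Exploratory annealing}\label{sc4}

We now measure the error of $\pi^n$ in the original problem, by $\mathring J-J_0(\cdot\,;\pi^n)$. Theorem \ref{thm:main} suggests a possible shortcut. One could start at a high temperature, where convergence is quadratic early on, and try to stay in the quadratic phase while cooling. We show that annealing attains the factorial rate and that, in the worst case, no such shortcut exists.

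\subsection{Convergence of annealing}
Given a schedule $(\gamma_n)$, the annealed iteration is
\begin{equation}\label{eq:ann}
J^n:=J_{\gamma_n}(\cdot\,;\pi^n),\qquad\pi^{n+1}:=\Gamma_{\gamma_{n+1}}(\nabla J^n).
\end{equation}
Tang and Zhou \cite[Section 3]{TZ} indicate a bound of order $\sum_k\eta^{n-k}\gamma_k$, which is at best geometric. Wang and Zhou \cite{WZ} obtain algebraic rates for \eqref{eq:ann} in a different setting, with an infinite horizon, unbounded coefficients and controlled diffusion. They also use the fact, seen in Lemma \ref{lem:step}, that lowering the temperature preserves policy improvement. Annealing along a mirror descent flow is studied in \cite{SSZ}.

Let $\omega(\gamma):=|\mathring J-J_\gamma^*|_\infty$ be the exploration bias.

\begin{theorem}\label{thm:annup}
Let Assumption \ref{assump} hold. Let $(\gamma_n)$ be positive and nonincreasing, with $\omega(\gamma_n)\le M/n!$ for some $M$. Put $E_1:=|J^*_{\gamma_1}-J^1|_\infty$. Then for all $n\ge1$,
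$$0\le\mathring J-J_0(\cdot\,;\pi^{n+1})\le\Big(E_1+Me^{\sqrt{n/(L^2T)}}\Big)\left(\frac{eL^2T}n\right)^{n/2}.$$
\end{theorem}

Such a schedule exists whenever $\omega(\gamma)\to0$ as $\gamma\to0$. If the bias has the usual order $\gamma\log(1/\gamma)$ (see \cite{TZZ}), one can take $\gamma_n=n^{-n}$.

\subsection{A lower bound for all schedules}
The lower bound applies to a larger class of algorithms, which may reuse all earlier $q$-functions. Let $\gamma_n\in[0,1]$ be arbitrary, let $J^n:=J_{\gamma_n}(\cdot\,;\pi^n)$, and let $q^n$ be the corresponding $q$-function. Consider
\begin{equation}\label{eq:general}
\pi^{n+1}\propto\exp\Big(\sum_{j=1}^n\alpha_{n,j}\,q^j\Big),\qquad\alpha_{n,j}\ge0,\qquad\gamma_{n+1}\sum_{j=1}^n\alpha_{n,j}\le1.
\end{equation}
The iteration \eqref{eq:ann} corresponds to $\alpha_{n,n}=1/\gamma_{n+1}$, with all other weights zero. The schedule need not be monotone.

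For uniform $\pi^1$ and a nonincreasing schedule, \eqref{eq:general} also contains the policy mirror descent update (compare \cite{Cen,SSZ})
$$\pi^{n+1}\propto(\pi^n)^{1-s_n\gamma_n}e^{s_nq^n},\qquad s_n\ge0,\quad s_n\gamma_n\le1.$$
Indeed, the total weights satisfy $\Sigma_0=0$ and $\Sigma_n=(1-s_n\gamma_n)\Sigma_{n-1}+s_n$. By induction, $\gamma_{n+1}\Sigma_n\le\gamma_n\Sigma_n\le1$.

\begin{theorem}\label{thm:annlow}
For every $T$ and $\beta$, there are a smooth scalar model with $\lim_{\gamma\to0}\omega(\gamma)=0$ and a constant $C$ such that, for every choice of $(\gamma_n)$ and $(\alpha_{n,j})$ in \eqref{eq:general} and every $n\ge3$,
$$\mathring J(0,0)-J_0(0,0;\pi^n)\ge\exp\Big(-\frac n2\log n-Cn\log\log n\Big).$$
\end{theorem}

The model is chosen before the schedule, so the bound holds even for schedules tuned with full knowledge of the model. Theorem \ref{thm:annup} applies to the same model. Its best achievable error after $n$ iterations is therefore $n^{-(1/2+o(1))n}$. Equivalently, the best schedule needs
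$$(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
iterations to produce an $\varepsilon$-optimal policy for the original problem.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:annup}]
Write $e_k:=J^*_{\gamma_k}-J^k$. Fix $n$, and set $\lambda=n/(2T)$ and $\rho=L/\sqrt{2\lambda}=L\sqrt{T/n}$. Since $0\le J^*_{\gamma_{k+1}}-J^*_{\gamma_k}\le\omega(\gamma_k)$, Lemma \ref{lem:step} gives
$$\|e_{k+1}\|_\lambda\le\rho\big(\|e_k\|_\lambda+\omega(\gamma_k)\big).$$
We also have $J_0(\cdot\,;\pi^{n+1})\ge J^{n+1}$. Hence
\begin{align*}
\mathring J-J_0(\cdot\,;\pi^{n+1})&\le\omega(\gamma_{n+1})+e^{\lambda T}\|e_{n+1}\|_\lambda\\
&\le e^{n/2}\rho^n\Big(E_1+\sum_{k=1}^{n+1}\rho^{1-k}\omega(\gamma_k)\Big)\le e^{n/2}\rho^n\big(E_1+Me^{1/\rho}\big).\qedhere
\end{align*}
\end{proof}

For the lower bound, the temperature may now be much larger than $c_n$. The entropy bound used in Lemma \ref{lem:slow} is then too weak. We change $b$ so that, far to the right, almost every action has drift one. Choosing that drift then costs almost no entropy.

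\begin{proof}[Proof of Theorem \ref{thm:annlow}]
Use the widths \eqref{eq:widths}. Let $\psi:(0,1]\to[1,\infty)$ be continuous and nonincreasing, with $\psi(c_k)=x_k$ for all $k$. Define
$$b(x,a):=\chi(x-\psi(a))\ \text{ for }a>0,\qquad b(x,0):=0.$$
Since $\psi(a)\to\infty$ as $a\to0$, the function $b$ is continuous. Its $x$-derivatives are bounded uniformly in $a$. Moreover,
\begin{equation}\label{eq:atom}
b(x,a)=1\quad\text{whenever }x\ge x_k\text{ and }a\ge c_k.
\end{equation}
With $r=-cb$, this is a staircase model and a smooth scalar model. We have $\mathring J=0$, because $r\le0$ and the action $a=0$ costs nothing.

To bound the bias, fix $k$. Use the uniform law on $[0,c_k]$ when $x\le x_k-1$, and the uniform law on $[0,1]$ otherwise. In the first region this policy has $b=0$. In the second it has $S=0$. Therefore
$$\omega(\gamma)\le T\max\{\gamma\log(1/c_k),\,c(x_k-1)\}.$$
Letting $\gamma\to0$ and then $k\to\infty$ shows that $\omega(\gamma)\to0$.

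We claim that for every $n\ge1$:
\begin{enumerate}
\item[(a)] $\gamma_nS(\pi^n)\le4c_k$ on $\{x\ge x_k\}$, for all $k\ge1$;
\item[(b)] $b^{\pi^n}\ge1/2$ on $Q_k$, for all $k\ge n$.
\end{enumerate}
Both statements hold for the uniform policy $\pi^1$. Suppose they hold for $\pi^1,\dots,\pi^n$. By Lemma \ref{lem:prop}, for each $j\le n$,
\begin{equation}\label{eq:ind}
\partial_xJ^j-c\ge-2c_k\ \text{ on }\{x\ge x_k\}\ (k\ge1),\qquad\partial_xJ^j-c\ge0\ \text{ on }Q_k\ (k\ge n+1).
\end{equation}
The next policy is
$$\pi^{n+1}\propto e^{\xi b},\qquad\xi:=\sum_{j=1}^n\alpha_{n,j}(\partial_xJ^j-c).$$
It is admissible because $\xi$ is bounded. The second inequality in \eqref{eq:ind} and \eqref{eq:tilt} give (b) for $n+1$.

On $\{x\ge x_k\}$, the first inequality in \eqref{eq:ind} and the constraint in \eqref{eq:general} give $\gamma_{n+1}\xi^-\le2c_k$. On the same set, \eqref{eq:atom} gives $\int_0^1e^{\xi b}da\ge(1-c_k)e^\xi$. Since $c_k\le1/2$,
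$$S(\pi^{n+1})=\xi b^{\pi^{n+1}}-\log\int_0^1e^{\xi b}da\le-\xi\big(1-b^{\pi^{n+1}}\big)-\log(1-c_k)\le\xi^-+2c_k.$$
Multiplying by $\gamma_{n+1}\le1$ gives (a) for $n+1$. This proves the claim.

Finally, (b) and \eqref{eq:box} give
$$\mathring J(0,0)-J_0(0,0;\pi^n)=\cU^{\pi^n}(cb^{\pi^n})(0,0)\ge v_n.$$
The theorem follows from \eqref{eq:vn}.
\end{proof}

\section{Conclusion}\label{sc5}

For finite-horizon problems with controlled drift, we have determined the worst-case number of iterations of exploratory policy improvement to first order, jointly in the accuracy and the temperature. We have also found the best rate that annealing can guarantee. This answers the optimality question of \cite{TZ} for exact policy improvement.

Several questions remain. The best constant in \eqref{eq:fact} lies between $1/15000$ and $e$, and we do not know its value. The model in Theorem \ref{thm:annlow} is not Lipschitz in the action uniformly in the state, and it would be interesting to know whether annealing can help under that extra condition. Finally, our results count exact policy evaluations. They do not address the cost of sampling the Gibbs policies or the statistical error of $q$-learning.

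\begin{thebibliography}{99}
\bibitem{Aro} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{Cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. arXiv:2007.06558.
\bibitem{HWZ} Y.-J. Huang, Z.~Wang and Z.~Zhou. Convergence of policy iteration for entropy-regularized stochastic control problems. \emph{SIAM J. Control Optim.}, 63, 2025.
\bibitem{JZ} Y.~Jia and X.~Y. Zhou. $q$-learning in continuous time. \emph{J. Mach. Learn. Res.}, 24(161), 2023.
\bibitem{Jiao} Y.~Jiao, P.~Wu, J.~Z. Yang, R.~Zhang and T.~Zhou. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002.
\bibitem{KSS} B.~Kerimkulov, D.~\v{S}i\v{s}ka and \L.~Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM J. Control Optim.}, 58:1314--1340, 2020.
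\bibitem{Kry} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.
\bibitem{MWZ} J.~Ma, G.~Wang and J.~Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. \emph{SIAM J. Control Optim.}, 64:816--842, 2026. arXiv:2406.10959.
\bibitem{Miao} L.~Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607.
\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.}, 4:60--69, 1979.
\bibitem{SSZ} D.~Sethi, D.~\v{S}i\v{s}ka and Y.~Zhang. Entropy annealing for policy mirror descent in continuous time and space. \emph{SIAM J. Control Optim.}, 63, 2025.
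\bibitem{TZZ} W.~Tang, Y.~P. Zhang and X.~Y. Zhou. Exploratory HJB equations and their convergence. \emph{SIAM J. Control Optim.}, 60:3191--3216, 2022.
\bibitem{TZ} W.~Tang and X.~Y. Zhou. Regret of exploratory policy improvement and $q$-learning. arXiv:2411.01302.
\bibitem{TWZ} H.~V. Tran, Z.~Wang and Y.~P. Zhang. Policy iteration for exploratory Hamilton--Jacobi--Bellman equations. arXiv:2406.00612.
\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.}, 39:387--403, 1981.
\bibitem{WZZ} H.~Wang, T.~Zariphopoulou and X.~Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198), 2020.
\bibitem{WZ} Z.~Wang and Z.~Zhou. Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients. arXiv:2612.43583.
\end{thebibliography}
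\end{document}
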